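\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\Kr}{K_{\mathrm{rand}}}
\newcommand{\Kd}{K_{\mathrm{det}}}
\newcommand{\Wd}{W_{\mathrm d}}
\newcommand{\Wo}{W_{\mathrm o}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Nesterov Acceleration with a Hidden Operator Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The operator of a zero-sum polymatrix game is the sum of a separable gradient and a skew-linear coupling. Accelerated methods evaluate the two summands at different points. With two players, a few evaluations of the sum recover both summands. We show that this equivalence fails with many players, and we determine the resulting loss up to absolute constants. When only the sum can be evaluated, the number of queries needed for a small relative error $\epsilon$ is
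\[
\Theta\Big(\Big(\sqrt{\frac L\mu}+\frac{L^{1/3}\delta^{2/3}}{\mu}\Big)\log\frac1\epsilon\Big)
\qquad\text{and}\qquad
\Theta\Big(\frac{L^{1/2}\delta^{1/2}}{\mu}\log\frac1\epsilon\Big)
\]
for randomized and deterministic algorithms, respectively. Here $\mu$ and $L$ bound the curvature of the individual losses, and $\delta\in[\mu,L]$ bounds the coupling. The two rates are polynomially separated from each other and from the rate available with decomposed oracles. The lower bounds allow arbitrary adaptive queries.
\end{abstract}

\section{Introduction}

Consider the $n$-player game in which player $i$ chooses $z_i\in\R^{d_i}$ to minimize
\[
f_i(z_i)+\sum_{j\ne i}\ip{z_i,A_{ij}z_j},\qquad A_{ji}=-A_{ij}^\top .
\]
Every pairwise interaction is zero-sum, as in the polymatrix games of \cite{cai}. The case $n=2$ is minimax optimization with bilinear coupling. Put $A_{ii}=0$ and $\phi(z)=\sum_if_i(z_i)$. Suppose that each $f_i$ is $\mu$-strongly convex and $L$-smooth, and that $\norm A\le\delta$. The Nash equilibrium $z_\star$ is then the unique zero of
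\begin{equation}\label{eq:T}
\T=\nabla\phi+A .
\end{equation}
This is an Asplund decomposition of $\T$, because skew-linear maps are acyclic \cite{asplund,bw}.

Lee, Ryu and Yun \cite{nod} distinguish \emph{decomposed oracles}, which return $\nabla\phi(z)$ and $Az$ separately, from the \emph{single-evaluation oracle}, which returns only $\T(z)$. In a game, a single evaluation is one round of play in which each player observes the gradient of her own loss. With decomposed oracles, their method NOD needs
\begin{equation}\label{eq:nodrate}
O\Big(\Big(\sqrt{\frac L\mu}+\frac\delta\mu\Big)\log\frac1\epsilon\Big)
\end{equation}
queries, which is optimal already for two players \cite{zhz}. They also observe that for two players with bilinear coupling, three single evaluations simulate the decomposed oracles. They ask what happens for nonlinear coupling. Podlipnova et al.\ \cite{pod} recently answered that question. For $\mu\le\delta\le L$, the optimal coefficient becomes $\sqrt{L\delta}/\mu$, as in the upper bound of Wang and Li \cite{wl}, and randomization does not improve it.

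These results suggest that nonlinearity is what makes a decomposition hard to use. We show that the number of players is a second obstruction, even for quadratic losses, and that it behaves differently. Throughout the paper,
\[
\mu\le\delta\le L,\qquad \kappa=\frac L\mu\ge4,\qquad
\Kr=\sqrt{\frac L\mu}+\frac{L^{1/3}\delta^{2/3}}\mu,\qquad
\Kd=\frac{\sqrt{L\delta}}\mu .
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds in the single-evaluation model whenever $0<\epsilon\le\kappa^{-C_0}$.
\begin{enumerate}
\item[(a)] If $n\ge\Kr\log\kappa$, the randomized complexity is $\Theta(\Kr\log(1/\epsilon))$.
\item[(b)] If $n\ge(\kappa\log(1/\epsilon))^{C_0}$, the deterministic complexity is $\Theta(\Kd\log(1/\epsilon))$.
\end{enumerate}
The upper bounds hold for every $n$. The lower bounds hold for quadratic $f_i$.
\end{theorem}

The table lists the optimal coefficients of $\log(1/\epsilon)$ for two coupling strengths.
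\begin{center}
\begin{tabular}{c|ccc}
 & decomposed & single, randomized & single, deterministic\\ \hline
$\delta/\mu=\kappa^{1/4}$ & $\kappa^{1/2}$ & $\kappa^{1/2}$ & $\kappa^{5/8}$\\
$\delta/\mu=\kappa^{1/2}$ & $\kappa^{1/2}$ & $\kappa^{2/3}$ & $\kappa^{3/4}$
\end{tabular}
\end{center}
A deterministic algorithm gains nothing from the player structure, since our optimal deterministic method never uses it. One coin flip per player and iteration restores the full rate \eqref{eq:nodrate} when $\delta/\mu\le\kappa^{1/4}$. Beyond that threshold, randomization recovers only part of the loss.

Gaps between deterministic and randomized complexity are familiar for finite sums, where a query sees one component of the problem \cite{ws}. Here every query returns the entire operator exactly. The multiblock results of \cite{multi} concern a different model, with separate oracles for the losses and the coupling.

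The main difficulty is the randomized lower bound. We build games on which any attempt to isolate the coupling is disturbed by a Gaussian random matrix. An algorithm that succeeds on them must make a certain determinant small along a curve in the complex plane. Subharmonicity limits how small it can be, and this produces the exponent $1/3$.

\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean and operator norms and $\norm\cdot_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants. For a set $S$ of players or coordinates, $P_S$ is the coordinate projection.

\subsection{Games and algorithms}

A \emph{game} is an operator \eqref{eq:T} satisfying the assumptions above, with arbitrary finite dimensions $d_i$. An algorithm knows $\mu,L,\delta$ and the dimensions. It evaluates $\T$ at $N$ adaptively chosen points and must output $z$ with
\[
\norm{z-z_\star}^2\le\epsilon\norm{z_\star}^2 .
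\]
A randomized algorithm must succeed with probability at least $2/3$ on every game. The \emph{complexity} is the least $N$ for which such an algorithm exists.

Our methods are translation invariant. In Sections \ref{sec:ode} and \ref{sec:alg} we therefore move $z_\star$ to the origin and absorb the constant $Az_\star$ into $\nabla\phi$. After this normalization we may assume $\phi(0)=0$ and $\nabla\phi(0)=0$, so
\begin{equation}\label{eq:sc}
\ip{\T(y),y}=\ip{\nabla\phi(y),y}\ge\max\{\phi(y),\mu\norm y^2\}.
\end{equation}

\subsection{A momentum inequality}

\begin{lemma}\label{lem:mom}
Let $\lambda>0$ and $\theta=\frac12\sqrt{\lambda/(L+\lambda)}$, and let $G$ be convex and $(L+\lambda)$-smooth. If $y=(x+\theta u)/(1+\theta)$ and $x^+=y+\theta h$, then
\begin{equation}\label{eq:mom}
G(x^+)-G(x)\le\theta\ip{\nabla G(y),u+h-y}+\tfrac\lambda8\norm h^2 .
\end{equation}
If also $G\ge0$, then for all $y,v$,
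\begin{equation}\label{eq:double}
G(y+\theta v)\le2G(y)+\tfrac\lambda4\norm v^2 .
\end{equation}
\end{lemma}
\begin{proof}
For \eqref{eq:mom}, subtract the convexity bound for $G(x)$ from the smoothness bound for $G(x^+)$, both taken at $y$, and use $x^+-x=\theta(u+h-y)$. For \eqref{eq:double}, combine smoothness, Young's inequality, and $\norm{\nabla G(y)}^2\le2(L+\lambda)G(y)$.
\end{proof}

\subsection{Sampling the decomposition}

A player who does not move sees a change in her gradient only through the coupling. This gives an estimator of $A$, related to random probing of a matrix diagonal \cite{bks}.

\begin{lemma}\label{lem:sample}
Let $S$ contain each player independently with probability $1/2$, and put
\[
\widehat A(y,v)=4P_{S^c}\big(\T(y+P_Sv)-\T(y)\big).
\]
Then $\E\widehat A(y,v)=Av$ and $\E\norm{\widehat A(y,v)}^2\le8\delta^2\norm v^2$.
\end{lemma}
\begin{proof}
Since $\phi$ is separable, $\widehat A(y,v)=4P_{S^c}AP_Sv$. Each off-diagonal block of $A$ survives with probability $1/4$, and the diagonal blocks vanish. Finally, $\E\norm{P_Sv}^2=\norm v^2/2$.
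\end{proof}

\section{ODE formulation}\label{sec:ode}

The exponent $1/3$ can be anticipated in continuous time. For $\lambda\ge\mu$, consider
\begin{equation}\label{eq:ode}
\dot x=u-x,\qquad \lambda\dot u=-\T(x)-A(u-x)-\lambda(u-x).
\end{equation}
For $\lambda=\mu$, this is the ODE of \cite{nod} after a rescaling of time. A larger $\lambda$ adds friction.

\begin{proposition}
Along \eqref{eq:ode}, the function
\begin{equation}\label{eq:Psi}
\Psi(x,u)=\phi(x)+\tfrac\lambda2\norm x^2+\tfrac\lambda2\norm u^2
\end{equation}
satisfies $\dot\Psi=-\ip{\nabla\phi(x),x}-\lambda\norm{u-x}^2\le-\frac\mu{3\lambda}\Psi$.
\end{proposition}
\begin{proof}
We have $\dot\Psi=\ip{\nabla\phi(x)+\lambda x,u-x}-\ip{\nabla\phi(x)+Au+\lambda(u-x),u}$, and $\ip{Au,u}=0$. The inequality follows from \eqref{eq:sc} and $\norm u^2\le2\norm x^2+2\norm{u-x}^2$.
\end{proof}

The coupling appears alone only in the term $A(u-x)$. If we sample that term during a step of length $\theta\asymp\sqrt{\lambda/L}$, the variance adds about $\theta^2\delta^2\lambda^{-1}\norm{u-x}^2$ to $\Psi$. Friction removes $\theta\lambda\norm{u-x}^2$. The two balance at $\lambda\asymp\delta^{4/3}L^{-1/3}$. The next section makes this calculation rigorous.

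\section{Algorithms}\label{sec:alg}

\subsection{Randomized case}

Set $\lambda=\max\{\mu,3\delta^{4/3}L^{-1/3}\}$ and take $\theta$ from Lemma \ref{lem:mom}. \emph{Nesterov acceleration with a Sampled Decomposition} (NSD) starts from $x=u=z_0$ and iterates
\begin{equation}\label{eq:nsd}
\begin{aligned}
y&=\frac{x+\theta u}{1+\theta},&
\hat u&=\frac{u+\theta y-(\theta/\lambda)\T(y)}{1+\theta},\\
x^+&=y+\theta(\hat u-u),\qquad&
u^+&=\hat u-\frac\theta\lambda\widehat A(y,\hat u-y),
\end{aligned}
\end{equation}
with a fresh set $S$ each time. An iteration costs two evaluations of $\T$. Each player uses only her own gradients and her own coin. The predictor--corrector form resembles accelerated mirror-prox \cite{clo}.

\begin{theorem}\label{thm:nsd}
The function \eqref{eq:Psi} satisfies $\E\Psi(x^+,u^+)\le\big(1-\frac{\theta\mu}{5\lambda}\big)\Psi(x,u)$.
\end{theorem}
\begin{proof}
Put $v=\hat u-y$ and $h=\hat u-u$, so that $\lambda h=-\theta(\T(y)+\lambda v)$. Then
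\[
\tfrac\lambda2\norm{\hat u}^2=\tfrac\lambda2\norm u^2-\theta\ip{\T(y)+\lambda v,\hat u}-\tfrac\lambda2\norm h^2 .
\]
Our choice of $\lambda$ gives $8\theta\delta^2\le4\delta^2\sqrt{\lambda/L}\le\lambda^2$. Lemma \ref{lem:sample} and the identity $\ip{Av,\hat u}=-\ip{Ay,\hat u}$ therefore yield
\[
\E\tfrac\lambda2\norm{u^+}^2\le\tfrac\lambda2\norm{\hat u}^2+\theta\ip{Ay,\hat u}+\tfrac{\theta\lambda}2\norm v^2 .
\]
For $G=\phi+\frac\lambda2\norm\cdot^2$, inequality \eqref{eq:mom} reads
\[
G(x^+)-G(x)\le\theta\ip{\nabla\phi(y)+\lambda y,v}+\tfrac\lambda8\norm h^2 .
\]
Add the three relations, and use $\hat u=y+v$ and $\theta\le1/2$. The result is
\[
\E\Psi(x^+,u^+)\le\Psi(x,u)-\theta Q,\qquad
Q=\ip{\nabla\phi(y),y}+\tfrac\lambda2\big(\norm v^2+\norm h^2\big).
\]
On the other hand, $x=y-\theta(v-h)$ and $u=y+v-h$. By \eqref{eq:double} and \eqref{eq:sc},
\[
\Psi(x,u)\le2\phi(y)+2\lambda\norm y^2+\tfrac{5\lambda}4\norm{v-h}^2\le\tfrac{5\lambda}\mu Q .\qedhere
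\]
\end{proof}

\subsection{Deterministic case}

Without an estimator of $A$, we regularize around a slowly moving anchor $a$. This is a single-loop form of the proximal idea used in \cite{ss,wl}. Set $\lambda=4\delta$ and $\gamma=1/200$, and again take $\theta$ from Lemma \ref{lem:mom}. Starting from $x=u=a=z_0$, iterate
\begin{equation}\label{eq:det}
\begin{aligned}
y&=\frac{x+\theta u}{1+\theta},&
u^+&=\frac{u+\theta a-(\theta/\lambda)\T(y)}{1+\theta},\\
x^+&=y+\theta(u^+-u),\qquad&
a^+&=a+\gamma\theta(u^+-a).
\end{aligned}
\end{equation}
For the analysis only, let $p=p(a)$ solve $\T(p)=\lambda(a-p)$. Write $D(x,p)=\phi(x)-\phi(p)-\ip{\nabla\phi(p),x-p}$, and define
\begin{align*}
V(x,u,a)&=2D(x,p)+\ip{\T(p),x-p}+\tfrac\lambda2\norm{x-p}^2+\tfrac\lambda2\norm{u-p}^2,\\
\Phi&=\tfrac\lambda2\norm u^2+\tfrac\lambda{2\gamma}\norm a^2+V(x,u,a).
\end{align*}

\begin{theorem}\label{thm:det}
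Along \eqref{eq:det}, we have $\Phi\ge\frac\lambda2\norm u^2$ and $(1+c\,\theta\mu/\lambda)\Phi^+\le\Phi$.
\end{theorem}
\begin{proof}
The resolvent $a\mapsto p(a)$ is firmly nonexpansive and fixes $0$. Thus both $p(a)$ and $a-p(a)$ are $1$-Lipschitz in $a$. In particular, $V\ge-\norm{\T(p)}^2/(2\lambda)\ge-\frac\lambda2\norm a^2$, which proves the first claim.

Put $h=u^+-u$, $r=u^+-a$, $Y=y-p$, $U=u^+-p$, and
$\rho^2=\norm h^2+\norm r^2+\norm Y^2+\norm U^2$.
Since $\lambda h=-\theta(\T(y)+\lambda r)=-\theta(\T(y)-\T(p)+\lambda U)$, we have
\begin{gather*}
\tfrac\lambda2(\norm{u^+}^2-\norm u^2)+\tfrac\lambda{2\gamma}(\norm{a^+}^2-\norm a^2)
\le-\theta\ip{\T(y),u^+}-\tfrac{3\theta\lambda}4\norm r^2-\tfrac\lambda2\norm h^2,\\
\tfrac\lambda2(\norm U^2-\norm{u-p}^2)
=-\theta\ip{\T(y)-\T(p),U}-\theta\lambda\norm U^2-\tfrac\lambda2\norm h^2 .
\end{gather*}
Apply \eqref{eq:mom} to $D(\cdot,p)+\ip{\T(p),\cdot-p}$ and to $D(\cdot,p)+\frac\lambda2\norm{\cdot-p}^2$. From $x$ to $x^+$, their sum increases by at most
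\[
\theta\ip{2\T(y)-\T(p)-2AY+\lambda Y,\,U-Y}+\tfrac\lambda4\norm h^2 .
\]
We add these three bounds. We use \eqref{eq:sc}, the inequality $\ip{\T(y)-\T(p),Y}\ge D(y,p)$, and
\[
-2\ip{AY,U}+\lambda\ip{Y,U-Y}-\lambda\norm U^2\le-\tfrac\lambda4(\norm Y^2+\norm U^2).
\]
With $\Delta=V(x^+,u^+,a^+)-V(x^+,u^+,a)$, this gives
\begin{equation}\label{eq:dec}
\Phi^+\le\Phi-\theta\big(\mu\norm y^2+D(y,p)+\tfrac\lambda4\rho^2\big)+\Delta .
\end{equation}

It remains to bound the effect $\Delta$ of moving the anchor. Let $p^+=p(a^+)$ and $e=\norm{a^+-a}\le\gamma\theta\rho$. Then
\[
\norm{p^+-p}\le e,\qquad\norm{\T(p^+)-\T(p)}\le\lambda e,\qquad\norm{\nabla\phi(p^+)-\nabla\phi(p)}\le2\lambda e .
\]
Also $\norm{\T(p)}\le2\lambda\rho$, $\norm{x^+-p}\le2\rho$, and $\norm{x^+-p^+}\le3\rho$. The three-point identity gives
\[
D(x^+,p^+)-D(x^+,p)=-D(p^+,p)-\ip{\nabla\phi(p^+)-\nabla\phi(p),x^+-p^+}\le6\lambda e\rho .
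\]
The four terms of $V$ therefore contribute $\Delta\le(12+5+\frac52+\frac32)\lambda e\rho\le\frac18\theta\lambda\rho^2$.

Finally, $\norm{u^+},\norm{a^+}\le\norm y+3\rho$, and $D(x^+,p)\le2D(y,p)+\frac\lambda4\rho^2$ by \eqref{eq:double}. Hence
\[
\Phi^+\le C\big(\lambda\norm y^2+D(y,p)+\lambda\rho^2\big).
\]
Together with \eqref{eq:dec}, this proves the contraction.
\end{proof}

\begin{corollary}\label{cor:upper}
For every $n$ and $\epsilon\in(0,1)$, the iterate $u$ reaches relative squared error $\epsilon$ after $O(\Kr\log(\kappa/\epsilon))$ queries of \eqref{eq:nsd}, with probability at least $2/3$, and after $O(\Kd\log(\kappa/\epsilon))$ queries of \eqref{eq:det}.
\end{corollary}
\begin{proof}
Both Lyapunov functions dominate $\frac\lambda2\norm u^2$ and start below $CL\norm{z_0}^2$. In both cases, $\lambda/(\theta\mu)=O(\sqrt{L\lambda}/\mu)$. For NSD, conclude with Markov's inequality.
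\end{proof}

\section{Matching lower bounds}

Both lower bounds use one curve in the complex plane, in the spirit of the spectral approach to games in \cite{az}. For $b>0$ and an integer $\ell\ge1$ with $b\ell^2\le L/8$, define
\[
\psi(w)=2\mu+\frac L{16}(2-w-w^{-1})+b(w^\ell-1).
\]

\begin{lemma}\label{lem:symbol}
For $w=e^{i\vartheta}$, we have $2\mu\le\re\psi(w)\le2\mu+L/4$ and $\im\psi(w)=b\sin\ell\vartheta$. Moreover, $\psi$ has a zero $q=e^{-t}\in(0,1)$ with
\[
\frac\mu L\le t\le\min\Big\{\sqrt{\frac{32\mu}L},\ \frac{4\mu}{b\ell}\Big\}<3 .
\]
\end{lemma}
\begin{proof}
The bounds on the real part follow from $1-\cos\ell\vartheta\le\ell^2(1-\cos\vartheta)$. The equation $\psi(e^{-t})=0$ reads
\[
2\mu=\tfrac L8(\cosh t-1)+b(1-e^{-\ell t})
\]
and has a unique positive solution. The first term gives $t\le\sqrt{32\mu/L}$. If $b\ge4\mu$, the second gives $\ell t\le4\mu/b$. If $b<4\mu$, then $b\ell\le\sqrt{\mu L/2}$, so the same bound follows from the first one. Finally, $\cosh t-1\le4t$ on $[0,3]$, whence $2\mu\le Lt$.
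\end{proof}

\subsection{Deterministic algorithms}

We use a chain with a link between coordinates $\ell$ positions apart. The coupling cancels the forward part of this link, so that a query reveals only one new coordinate. A nonlinear link plays a similar role in \cite{pod}. Here the cancellation cannot hold at all points, because $A_{ii}=0$. The next lemma, proved in Appendix \ref{app:mask}, lets an adversary confine its failure to a few players.

\begin{lemma}\label{lem:mask}
Let $F$ be a finite set with $|F|\ge300r^2$, and let $X\in\R^{F\times r}$. There is $E\subseteq F$ with $|E|=300r^2$ and the following property. For every $F'\subseteq F\setminus E$, there is a symmetric matrix $\Xi$ supported on $(E\cup F')^2$ such that
\[
\Xi X=0,\qquad\operatorname{diag}\Xi=\mathbf 1_{F'},\qquad\norm\Xi\le49 .
\]
\end{lemma}

\begin{theorem}\label{thm:detlb}
Let $N\ge1$, $J=N+\lceil\kappa\log(6\kappa)\rceil$, $r=1+NJ$, and $n\ge600r^2N$. For every deterministic $N$-query algorithm, there is a quadratic game on which its output satisfies
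\[
\norm{z-z_\star}^2\ge\tfrac1{18}e^{-CN/\Kd}\norm{z_\star}^2>0 .
\]
\end{theorem}
\begin{proof}
Take $b=\delta/100$ and $\ell=\lfloor\sqrt{L/\delta}\rfloor$, so that $t\le C/\Kd$.

\emph{The chain.} Define $Z\in\R^{J\times J}$ by
\[
(Z\xi)_j=2\mu\xi_j+\tfrac L{16}(2\xi_j-\xi_{j-1}-\xi_{j+1})+b(\xi_{j+\ell}-\xi_j),
\]
where out-of-range coordinates are zero. This is a Toeplitz matrix with symbol $\psi$. Its symmetric and skew parts therefore satisfy $\mu I\preceq Z_{\rm s}\preceq LI$ and $\norm{Z_{\rm a}}\le b$.

Let $g=\frac L{16}e_1$ and $\bar\xi=Z^{-1}g$. The sequence $\xi^\infty=(q^j)_{j\ge1}$ solves the corresponding infinite system, whose operator has norm at most $2L$. Since $\norm{Z^{-1}}\le1/\mu$, truncation gives
\[
\norm{\bar\xi-\xi^\infty}\le(1+2\kappa)q^J\norm{\xi^\infty}\le\tfrac12q^N\norm{\xi^\infty}.
\]
Consequently,
\begin{equation}\label{eq:tail}
\sum_{j>N}\bar\xi_j^2\ge\tfrac19q^{2N}\norm{\bar\xi}^2 .
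\end{equation}

\emph{The game.} We will choose matrices $U_i\in\R^{(J+N+1)\times J}$ with orthonormal columns. We will also choose a symmetric $\Xi\in\R^{n\times n}$ with unit diagonal, $\Xi\mathbf 1=0$, and $\norm\Xi\le98$. With $\xi_i=U_i^\top z_i$, put
\[
f_i(z_i)=\tfrac\mu2\norm{z_i}^2+\tfrac12\ip{\xi_i,(Z_{\rm s}-\mu I)\xi_i}-\ip{g,\xi_i},\qquad
A_{ij}=(I-\Xi)_{ij}\,U_iZ_{\rm a}U_j^\top .
\]
This is a game, since $A_{ii}=0$ and $\norm A\le99b$. Its operator is
\begin{equation}\label{eq:answer}
\T_i(z)=\mu(z_i-U_i\xi_i)+U_i\Big(Z\xi_i-g-Z_{\rm a}\sum_j\Xi_{ij}\xi_j\Big),
\end{equation}
and its equilibrium is $(U_i\bar\xi)_i$.

\emph{The adversary.} As in the resisting oracle of \cite{ny}, each column of $U_i$ is chosen orthogonal to the earlier columns and to all queries that player $i$ has received so far. We maintain a set $F_k$ of \emph{hidden} players, with $F_0=\{1,\dots,n\}$. After query $k$, exactly $k$ columns of $U_i$ are fixed for $i\in F_k$, and all columns are fixed for the other players. Thus all vectors $\xi_i$ are determined as soon as a query arrives.

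At query $k$, let the columns of $X_k$ be $\mathbf 1$ and the vectors $(\xi_{1,j},\dots,\xi_{n,j})$, $j\le J$, from queries $1,\dots,k$. There are at most $r$ columns, and we pad with zeros. Apply Lemma \ref{lem:mask} to the rows of $X_k$ in $F_{k-1}$. This gives a set $E_k$, and we put $F_k=F_{k-1}\setminus E_k$. At the end, put $E_{N+1}=F_N$.

For $2\le k\le N+1$, use the property of $E_{k-1}$ with $F'=E_k$. It gives a matrix $\Xi_k$, supported on $(E_{k-1}\cup E_k)^2$, with diagonal $\mathbf 1_{E_k}$ and $\Xi_kX_{k-1}=0$. For $k=1$, take
\[
\Xi_1=\big(|E_1|P_{E_1}-\mathbf 1_{E_1}\mathbf 1_{E_1}^\top\big)/(|E_1|-1).
\]
The sum $\Xi=\sum_k\Xi_k$ has unit diagonal and annihilates $\mathbf 1$. Terms whose indices have the same parity have disjoint supports, so $\norm\Xi\le98$.

We check that query $k$ can be answered when it arrives. The product $\Xi X_k=\sum_{j\le k}\Xi_jX_k$ is already determined, and its rows in $F_k$ vanish. For $i\in F_k$, the last term in \eqref{eq:answer} is therefore zero. For such $i$, the vector $\xi_i$ is supported on the first $k-1$ coordinates, so $Z\xi_i-g$ is supported on the first $k$. Hence \eqref{eq:answer} involves only fixed data for every player.

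After the last query, choose all remaining columns orthogonal to the output as well. Each player in $F_N$ then misses the whole tail in \eqref{eq:tail}. Since $|F_N|\ge n/2$, the theorem follows.
\end{proof}

\subsection{Randomized algorithms}

Consider a quadratic game $\T(z)=Mz-g$. A \emph{span sequence} is a sequence $x^1,\dots,x^{N+1}$ with
\begin{equation}\label{eq:span}
x_i^k=\sum_{j<k}c_{ijk}\,\T_i(x^j),\qquad c_{ijk}\in\R .
\end{equation}
The coefficients may differ between players and may be chosen with full knowledge of the game. The next lemma is a player-wise relative of the Krylov reductions in \cite{chewi,dem}. Its proof is in Appendix \ref{app:span}.

\begin{lemma}\label{lem:span}
Suppose that every span sequence of a quadratic game with equilibrium $x_\star\ne0$ satisfies $\norm{x^{N+1}-x_\star}\ge\chi\norm{x_\star}$. Then for every randomized $N$-query algorithm, there is a quadratic game with the same $n,\mu,L,\delta$ and with $z_\star\neq0$ on which $\norm{z-z_\star}\ge\frac\chi2\norm{z_\star}$ with probability at least $9/10$.
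\end{lemma}

Next we measure how much a few matrix-vector products reveal about the diagonal blocks of a random matrix. Split $\C^d$, $d=n'm$, into $n'$ blocks of size $m$. Let $W$ be a GUE matrix, that is, a Hermitian matrix with density proportional to $\exp(-d\norm W_F^2/2)$. Write $W=\Wd+\Wo$, where $\Wd$ is the block-diagonal part.

We use the following standard facts \cite{agz}. As $d\to\infty$, the norm $\norm W$ tends to $2$ in probability and has bounded moments. For every $a>0$, there is $K$ with $\Pr(\norm W>K)\le e^{-ad}$ for all $d$. A $\Lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\E e^{f-\E f}\le e^{\Lambda^2/2}$.

The likelihood-ratio method in the next proof follows the approach of \cite{ser}.

\begin{lemma}\label{lem:compare}
Let $0<\tau\le1$ and $\alpha\in\R$. A procedure with independent random input makes at most $N\le d$ adaptive products with a Hermitian matrix $B$. Let $\Pr_0$ and $\Pr_1$ be the laws of its transcript for $B=\Wo+\tau\Wd-\alpha I$ and $B=W$, respectively. Every event $\mathcal A$ satisfies
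\[
\Pr\nolimits_1(\mathcal A)\ge\Pr\nolimits_0(\mathcal A)^2\,\tau^{4mN}e^{-dN\alpha^2}.
\]
\end{lemma}
\begin{proof}
By orthogonalizing and adding queries, we may assume that the queries $v_1,\dots,v_N$ are orthonormal. Let $\Pi$ project onto their span. The answers determine, and are determined by,
\[
Y=\sqrt d\,\big(B-(I-\Pi)B(I-\Pi)\big).
\]
This is the orthogonal projection of $\sqrt dB$ onto a subspace $\mathcal S$ of the real Euclidean space of Hermitian matrices. Each query is a function of the past. By the chain rule for densities, likelihood ratios of transcripts therefore equal the likelihood ratios of $Y$, computed as if the realized $\mathcal S$ had been fixed in advance.

Let $\Pr'$ correspond to $B=W-\alpha I$. For fixed $\mathcal S$, the Gaussian vector $Y$ has the same mean under $\Pr_0$ and $\Pr'$. Its covariances are $\Sigma=I-(1-\tau^2)H$ and $I$, where $H$ is the compression to $\mathcal S$ of the projection onto block-diagonal matrices. We have $0\preceq H\preceq I$ and
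\[
\tr H=d\,\E\norm{\Wd-(I-\Pi)\Wd(I-\Pi)}_F^2\le2d\,\E\norm{\Wd\Pi}_F^2=2mN .
\]
Since $\Sigma\preceq I$, and since $1-(1-\tau^2)s\ge\tau^{2s}$ on $[0,1]$, we obtain
\[
\frac{\mathrm d\Pr_0}{\mathrm d\Pr'}\le(\det\Sigma)^{-1/2}\le\tau^{-2mN}.
\]
The remaining change is a shift of the mean:
\[
\frac{\mathrm d\Pr'}{\mathrm d\Pr_1}=\exp\Big(-d\alpha\sum_k\ip{v_k,Bv_k}-\tfrac12dN\alpha^2\Big).
\]
Under $\Pr_1$, each $\ip{v_k,Bv_k}$ has law $\mathcal N(0,1/d)$ conditionally on the past. The last ratio thus has second moment $e^{dN\alpha^2}$. Cauchy--Schwarz gives $\Pr'(\mathcal A)^2\le\Pr_1(\mathcal A)e^{dN\alpha^2}$, which completes the proof.
\end{proof}

\begin{theorem}\label{thm:randlb}
Let $n\ge2$ and $N\ge1$. For every randomized $N$-query algorithm, there is a quadratic game with $z_\star\ne0$ on which, with probability at least $9/10$,
\[
\frac{\norm{z-z_\star}^2}{\norm{z_\star}^2}\ge\frac c{\kappa^3N^5}\exp\Big(-CN\Big(\frac1{\Kr}+\frac{\log\kappa}n\Big)\Big).
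\]
\end{theorem}
\begin{proof}
Take
\[
\ell=\big\lfloor(L/\delta)^{2/3}\big\rfloor,\qquad b=\frac\delta{100\sqrt\ell},\qquad\beta=\frac\delta{10}.
\]
Lemma \ref{lem:symbol} applies and gives $t\le C/\Kr$. We construct one game on which all span sequences are slow.

\emph{Step 1: a random family of games.}
Form $n'=\lfloor n/2\rfloor\ge n/3$ pairs of players. A leftover player receives the loss $\frac\mu2\norm\cdot^2$ and no coupling. Each paired player has the space $\C^m\cong\R^{2m}$. Let $x,x'\in\C^d$ collect the first and second members of the pairs, and put $s_\pm=(x\pm x')/\sqrt2$.

Choose $w$ uniformly on the unit circle, and $\zeta=\xi_1+i\xi_2$ uniformly in the square $|\xi_1|,|\xi_2|\le\mu/10$. Let $g_0$ be a standard complex Gaussian vector in $\C^d$. Take $w,\zeta,g_0,W$ independent. In the coordinates $(s_+,s_-)$, define
\begin{equation}\label{eq:family}
M=\begin{bmatrix}\psi(w)I+\zeta\Wd&0\\0&\overline{\psi(w)}I+\bar\zeta\Wd+i\beta\Wo\end{bmatrix},\qquad
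g=\begin{bmatrix}g_0/\sqrt d\\0\end{bmatrix}.
\end{equation}
Suppose that $\norm W\le3$, so that $\norm{\Wd}\le3$ and $\norm{\Wo}\le6$. In the coordinates $(x,x')$, the Hermitian part of $M$ acts as $\re\psi(w)I+\xi_1\Wd$ on each of $x$ and $x'$. It is block diagonal with spectrum in $[\mu,L]$. The skew-Hermitian part is
\[
i\begin{bmatrix}0&H\\H&0\end{bmatrix}+\frac{i\beta}2\begin{bmatrix}\Wo&-\Wo\\-\Wo&\Wo\end{bmatrix},\qquad H=\im\psi(w)I+\xi_2\Wd .
\]
Its diagonal player blocks vanish, and its norm is at most $b+0.3\mu+6\beta\le\delta$. So \eqref{eq:family} is a game whenever $\norm W\le3$.

\emph{Step 2: one game for all span sequences.}
Call an array $(c_{ijk})$ a \emph{program}. Through \eqref{eq:span}, a program can be run on any affine operator. Its residual $g-Mx^{N+1}$ is a fixed linear combination of the vectors obtained by applying to $g$ the words of length at most $2N$ in $M$ and the player projections. The squared residual is therefore $v^\top\Gamma v$, where $\Gamma$ is the real Gram matrix of these vectors and $v$ depends only on the program.

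Let $\mathcal C$ be the set of such Gram matrices over all quadratic games with $\norm g=1$. It is bounded. It is convex because we can take player-wise direct sums of games. Let $\Gamma_m$ be the expected Gram matrix of \eqref{eq:family}, conditioned on $\norm W\le3$. Since $\E\norm g^2=1$, we have $\Gamma_m\in\overline{\mathcal C}$.

Pass to a subsequence of $m$ along which $\Gamma_m\to\Gamma_\infty$ and the expected normalized traces of all words in $\Wd$, $\Wo$ and the block projections converge. All limits below are taken along this subsequence. Pick $\Gamma_0$ in the relative interior of $\mathcal C$. Then $(\Gamma_0+\Gamma_\infty)/2\in\mathcal C$, and we let $\T^*$ be a game with this Gram matrix.

Now fix a program. Run it with an arbitrary $M=\operatorname{diag}(E_+,E_-)$ and with $g$ as in \eqref{eq:family}. Write the $s_+$ component of its residual as $R(E_+,E_-)g_0/\sqrt d$. Then $R$ is a noncommutative polynomial in $E_\pm$ and the block projections, with the following properties:
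\begin{itemize}
\item its total degree in $E_+,E_-$ is at most $N$;
\item $R(0,E_-)=I$;
\item $R(E_+,E_-)g_0$ is computed by $N$ adaptive products with each of $E_\pm$.
\end{itemize}
On polynomials in $\Wd,\Wo$ and the block projections, define the Hilbertian seminorm $\norm Q_*^2=\lim d^{-1}\E\norm Q_F^2$. Let $\rho^2$ be the average of $\norm R_*^2$ over $(w,\zeta)$, with $E_\pm$ as in \eqref{eq:family}. Conditioning on $\norm W\le3$ does not affect these limits. Hence, on $\T^*$,
\begin{equation}\label{eq:res}
\norm{\T^*(x^{N+1})}^2\ge\tfrac12v^\top\Gamma_\infty v\ge\tfrac12\rho^2 .
\end{equation}
It remains to bound $\rho$ from below, uniformly over programs.

\emph{Step 3: adding a little diagonal noise.}
As a function of $(w,\xi_1,\xi_2)$, the polynomial $R$ has frequencies at most $N\ell$ in $w$ and degree at most $N$ in each $\xi_j$. Expand it in the Fourier and Legendre bases and apply Cauchy--Schwarz. On the whole parameter set, this gives
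\[
\norm R_*^2\le D_N\rho^2,\qquad D_N=(2N\ell+1)(N+1)^4 .
\]
Bernstein's growth inequality states that a polynomial $f$ of degree at most $N$ satisfies
\[
|f(is)|\le\big(|s|+\sqrt{1+s^2}\big)^N\max_{[-1,1]}|f|\le e^{N|s|}\max_{[-1,1]}|f|\qquad(s\in\R).
\]
It extends to vector-valued polynomials by duality.

Put $\tau=\mu t/(3\delta)\in[\kappa^{-3},1]$. Write $\zeta=\xi_1+i\xi_2$ and $\bar\zeta=\xi_1-i\xi_2$ in \eqref{eq:family}, and continue the polynomial $R$ to $\xi_1=i\beta\tau/2$ and $\xi_2=-\beta\tau/2$. This replaces $\zeta$ by $0$ and $\bar\zeta$ by $i\beta\tau$. Both $|\xi_j|$ equal $(t/6)(\mu/10)$, so $\xi_2$ stays in its interval, and Bernstein's inequality applies to $\xi_1$ with $s=t/6$. Define
\[
R_w(B)=R\big(\psi(w)I,\ \psi(w)I+i\beta B\big),\qquad
\alpha(w)=\frac{2\im\psi(w)}\beta=\frac{\sin\ell\vartheta}{5\sqrt\ell}.
\]
For every $\eta>0$ with $\eta\ge e^{Nt}\sqrt{D_N}\,\rho$, we have shown that
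\begin{equation}\label{eq:thick}
\norm{R_w(\Wo+\tau\Wd-\alpha(w)I)}_*\le\eta\qquad(|w|=1).
\end{equation}

\emph{Step 4: a determinant bound.}
The shift $\alpha(w)$ in \eqref{eq:thick} is not holomorphic in $w$, and we now remove it. Fix $w$ on the unit circle, and let
\[
\mathcal A=\{\norm{R_w(B)g_0}^2\le4d\eta^2\}.
\]
This event is determined by $g_0$ and $N$ adaptive products with $B$. By \eqref{eq:thick} and Markov's inequality, $\Pr_0(\mathcal A)\ge1/2$ for large $m$. Lemma \ref{lem:compare} gives
\[
\Pr\nolimits_1(\mathcal A)\ge\tfrac14e^{-d\omega(w)},\qquad\omega(w)=N\alpha(w)^2+\frac{36N\log\kappa}n .
\]
Define
\[
F_w(W)=\frac1d\log\det\big(I+\eta^{-2}R_w(W)^*R_w(W)\big)\ge0 .
\]
Gaussian integration gives $\E_{g_0}\exp(-\norm{R_w(W)g_0}^2/\eta^2)=e^{-dF_w(W)}$. Restricting the integral to $\mathcal A$, we obtain
\begin{equation}\label{eq:laplace}
\E e^{-dF_w}\ge\tfrac14e^{-d(4+\omega(w))}.
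\end{equation}

Choose $K$ so that $\Pr(\norm W>K)$ is at most half the right side of \eqref{eq:laplace}. Let $\widetilde F$ be $F_w$ composed with the Frobenius projection onto $\{\norm W\le K\}$. On that convex set, $W\mapsto R_w(W)$ is Lipschitz in Frobenius norm, with a constant independent of $m$. The map $R\mapsto\log\det(I+\eta^{-2}R^*R)$ is $\sqrt d/\eta$-Lipschitz, since the vector of singular values is $1$-Lipschitz in $R$. Thus $d\widetilde F$ is a $\Lambda$-Lipschitz function of the standard Gaussian vector $\sqrt dW$. The constant $\Lambda$ depends on the program, $K$ and $\eta$, but not on $m$. It follows that
\[
\tfrac18e^{-d(4+\omega(w))}\le\E e^{-d\widetilde F}\le e^{-d\E\widetilde F+\Lambda^2/2}.
\]
The function $F_w$ grows at most logarithmically in $\norm W$, uniformly in $m$ and $w$. Hence $\E F_w-\E\widetilde F\to0$, the numbers $\E F_w$ are uniformly bounded, and
\begin{equation}\label{eq:detbound}
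\limsup_m\E F_w\le4+\omega(w).
\end{equation}

\emph{Step 5: subharmonicity.}
For fixed $W$, the function $Q(w)=w^NR_w(W)$ is a matrix polynomial in $w$, because the pole of $\psi$ at $0$ is simple. Since $\psi(q)=0$, we have $Q(q)=q^NI$. Let $\nu$ be the Poisson measure of $q$ on the unit circle. Subharmonicity of $\log|\det Q|$ gives
\[
-Nt\le\frac1d\int\log|\det Q|\,\mathrm d\nu\le\log\eta+\frac12\int F_w(W)\,\mathrm d\nu(w).
\]
Moreover, $\int w^{2\ell}\mathrm d\nu=q^{2\ell}$, so
\[
\int\alpha^2\,\mathrm d\nu=\frac{1-q^{2\ell}}{50\ell}\le\frac t{25}.
\]
Take expectations, and apply \eqref{eq:detbound} with the reverse Fatou lemma. We get
\[
\log(1/\eta)\le2+2Nt+18N(\log\kappa)/n .
\]
This holds for every admissible $\eta$, so
\[
\rho\ge D_N^{-1/2}\exp\big(-2-3Nt-18N(\log\kappa)/n\big).
\]
The game $\T^*$ is $2L$-Lipschitz, and its equilibrium satisfies $0<\norm{x_\star}\le1/\mu$. By \eqref{eq:res}, each of its span sequences has relative error at least $\rho/(2\sqrt2\kappa)$, where $\rho$ belongs to the corresponding program. Lemma \ref{lem:span} and $D_N\le C\kappa N^5$ complete the proof.
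\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bounds are Corollary \ref{cor:upper}. Note that $\Kr,\Kd\le2\kappa$.

For (a), let $N\le c\Kr\log(1/\epsilon)$ with $c$ small. Theorem \ref{thm:randlb} gives a relative squared error of at least an absolute multiple of $\epsilon^{1/2}\kappa^{-8}\log^{-5}(1/\epsilon)$. This exceeds $\epsilon$ when $C_0$ is large.

For (b), let $N\le c\Kd\log(1/\epsilon)$. When $C_0$ is large, the condition on $n$ in Theorem \ref{thm:detlb} holds. The relative squared error is then at least $\epsilon^{1/2}/18>\epsilon$.
\end{proof}

\section{Conclusion}

For zero-sum polymatrix games with many players, the coupling contributes $\delta/\mu$ to the complexity when the decomposition is available. When the decomposition is hidden, this term is multiplied by $(L/\delta)^{1/3}$ for randomized algorithms and by $(L/\delta)^{1/2}$ for deterministic ones. Decomposed oracles are therefore strictly stronger than single evaluations even for bilinear coupling.

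We have not determined the complexity for intermediate numbers of players. We also do not know whether the number of players in Theorem \ref{thm:main}(b) can be chosen independently of $\epsilon$, as it can in part (a).

\appendix

\section{Proof of Lemma \ref{lem:mask}}\label{app:mask}

For $S\subseteq F$, write $\Sigma_S=X^\top P_SX$. We find three disjoint groups of rows, each of which can reproduce the rows in $F'$. We then connect the groups to one another.

\paragraph{Choosing $E$.}
Let $k=100r^2$ and $s>0$. Choose $H\subseteq F$ of size $k$ to maximize $\det(sI+\Sigma_H)$. Fix $i\notin H$, and set
\[
\Sigma=sI+\Sigma_{H\cup\{i\}},\qquad\Lambda_j=\Sigma^{-1/2}\Sigma_{\{j\}}\Sigma^{-1/2}\quad(j\in H\cup\{i\}).
\]
Each $\Lambda_j$ has rank at most one, so deleting $j$ multiplies $\det\Sigma$ by $1-\tr\Lambda_j$. By maximality of $H$, the index $i$ has the smallest trace. The traces sum to at most $r$, so $\tr\Lambda_i\le r/(k+1)$. Hence
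\[
\Sigma_{\{i\}}\preceq\frac r{k+1-r}(sI+\Sigma_H)\preceq\frac1{96r}(sI+\Sigma_H).
\]
Let $s\to0$ along a sequence on which $H$ is constant, and call this set $H_1$. Repeat in $F\setminus H_1$ to obtain $H_2$, and in $F\setminus(H_1\cup H_2)$ to obtain $H_3$. With $E=H_1\cup H_2\cup H_3$, we have
\begin{equation}\label{eq:light}
\Sigma_{\{i\}}\preceq\frac1{96r}\Sigma_{H_j}\qquad(i\in F\setminus E,\ j=1,2,3).
\end{equation}

\paragraph{Splitting $F'$.}
Assign the elements of $F'$ independently and uniformly to sets $S_1,S_2,S_3$. Fix $j$, and work on the range of $\Sigma=\Sigma_{H_j}+\Sigma_{F'}$. By \eqref{eq:light}, the matrices $\Lambda_i=\Sigma^{-1/2}\Sigma_{\{i\}}\Sigma^{-1/2}$, $i\in F'$, have norm at most $1/(96r)$. Their traces sum to at most $r$. Therefore
\[
\E\Big\lVert\sum_{i\in F'}\big(\mathbf 1_{i\in S_j}-\tfrac13\big)\Lambda_i\Big\rVert_F^2=\frac29\sum_{i\in F'}\norm{\Lambda_i}_F^2\le\frac1{432}.
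\]
Summing over $j$ shows that, for some assignment, all three deviations have norm at most $1/12$. For this assignment,
\[
\Sigma_{S_j}\succeq\tfrac13\Sigma_{F'}-\tfrac1{12}(\Sigma_{H_j}+\Sigma_{F'}).
\]
The disjoint groups $G_j=H_j\cup S_j$ thus satisfy $\Sigma_{G_j}\succeq\frac14\Sigma_{F'}$.

\paragraph{Constructing $\Xi$.}
Put $Y=P_{F'}X$. Define $V_j$ by $V_j(P_{G_j}Xv)=Yv$ on the range of $P_{G_j}X$, and by zero on its orthogonal complement. The preceding inequality shows that $V_j$ is well defined, with
\[
V_j=V_jP_{G_j},\qquad V_jX=Y,\qquad\norm{V_j}\le2 .
\]
Read indices modulo $3$. Put $B^j_{ab}=V_a^\top P_{S_j}V_b+V_b^\top P_{S_j}V_a$ and
\[
\Delta=\sum_{j=1}^3\Big(P_{S_j}V_{j+1}+V_{j+1}^\top P_{S_j}-\tfrac12\big(B^j_{j,j+1}+B^j_{j+1,j+2}-B^j_{j,j+2}\big)\Big).
\]
This matrix is symmetric and supported on $(E\cup F')^2$. Every term connects two different groups, so its diagonal is zero. Its norm is at most $3(4+12)=48$. Since $B^j_{ab}X=(V_a+V_b)^\top P_{S_j}Y$, the $j$th summand maps $X$ to $P_{S_j}Y$. Hence $\Delta X=Y$, and $\Xi=P_{F'}-\Delta$ has the required properties. \qed

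\section{Proof of Lemma \ref{lem:span}}\label{app:span}

Let the given game be $\T(x)=Mx-g$. By adding uncoupled coordinates with loss $\frac\mu2\norm\cdot^2$, we may assume that every player has the space $\R^J$. Fix a unit vector $e\in\R^m$. Let $U=\operatorname{diag}(U_1,\dots,U_n)$, where the $U_i$ are independent Haar orthogonal maps of $\R^J\otimes\R^m$. We run the algorithm on the game
\[
\widetilde\T(z)=U^\top\big((M\otimes I_m)Uz-g\otimes e\big),\qquad z_\star=U^\top(x_\star\otimes e).
\]
Treat its output as query number $N+1$.

We construct a span sequence $(x^k)$ of $\T$ and increasing subspaces $V_k\subseteq\R^m$, starting from $V_0=\{0\}$. Put
\[
E_i^k=\operatorname{span}\{\T_i(x^j):j\le k\},\qquad\mathcal K_i^k=\R^J\otimes V_k+E_i^k\otimes e .
\]
After query $k$, we condition on the algorithm's seed, on all objects constructed so far, and on the restrictions of $U_i^\top$ to $\mathcal K_i^k$. We show inductively that these data determine the first $k$ answers. They are obtained by successively revealing images or preimages of vectors that are already determined. By invariance of Haar measure, the unrevealed parts of the $U_i$ therefore remain independent and uniform.

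Consider query $z^{k+1}$. The projection of $U_iz_i^{k+1}$ onto $\mathcal K_i^k$ is determined by the revealed data. It lies in $\R^J\otimes V_k+x_i^{k+1}\otimes e$ for some $x_i^{k+1}\in E_i^k$, and this defines $x^{k+1}$. The remaining component has a uniform direction in $(\mathcal K_i^k)^\perp$. We represent it as a nonnegative multiple of a standard Gaussian vector $\gamma_i$ in that subspace, drawing $\gamma_i$ independently if the component is zero.

View each $\gamma_i$ as a $J\times m$ matrix, and obtain $V_{k+1}$ by adding all their rows to $V_k$. Then
\begin{equation}\label{eq:slice}
U_iz_i^{k+1}\in x_i^{k+1}\otimes e+\R^J\otimes V_{k+1}.
\end{equation}
It follows that $U_i\widetilde\T_i(z^{k+1})\in\T_i(x^{k+1})\otimes e+\R^J\otimes V_{k+1}\subseteq\mathcal K_i^{k+1}$. This completes the induction.

We next show that $e$ stays far from $V_k$. Suppose that $e\notin V_k$, and let $\hat e$ be its normalized component orthogonal to $V_k$. Then
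\[
(\mathcal K_i^k)^\perp=\big((E_i^k)^\perp\otimes\hat e\big)\oplus\big(\R^J\otimes(V_k+\R e)^\perp\big).
\]
The $nJ$ new rows are thus orthogonal to $V_k$ and form a matrix $\xi\hat e^\top+G$. Here $\E\norm\xi^2\le nJ$, and the rows of $G$ are independent standard Gaussian vectors in $(V_k+\R e)^\perp$. The projection of $\hat e$ onto the span of the new rows has norm at most $\norm\xi/\sigma_{\min}(G)$. Since $\dim V_k\le knJ$, this ratio tends to zero in probability as $m\to\infty$. By induction, $\operatorname{dist}(e,V_{N+1})\to1$ in probability.

For large $m$, that distance is at least $1/2$ with probability at least $9/10$. On this event, \eqref{eq:slice} gives
\[
\norm{z^{N+1}-z_\star}\ge\norm{x^{N+1}-x_\star}\operatorname{dist}(e,V_{N+1})\ge\tfrac\chi2\norm{z_\star}.
\]
Averaging over $U$ yields a fixed game for which the same bound holds with probability at least $9/10$ over the seed. \qed

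\end{document}
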